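# Beyond Segmentation: Minimax Rates for Authorship Shares and Change Counts with Recurrent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few sources take turns in a document, the passages may be too short to find. One still wants to know how much each source wrote and how often authorship changed. We determine how accurately both questions can be answered.

The means of $N$ detector scores take at most $S$ unknown values, with gaps of order $\kappa$, and change at most $k$ times. The noise is any martingale difference sequence with conditional variance at most $\sigma^2$, where $\sigma\ge\kappa$. With $I=N\kappa^2/\sigma^2$, fixed $S$, and no assumption on passage lengths, the minimax error for the source shares is of order
$$
\min\Big\{1,\ \frac kN+\frac kI\log\Big(1+\big(I/k^2\big)^{1/(2S)}\Big)\Big\}
$$
for every $k\ge2$. One estimator attains this rate in probability without knowing $k$.

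If passages have length at least $\Delta\ge 2S+2$ and $\rho=\Delta\kappa^2/\sigma^2\le1$, the minimax error for the number of changes is of order $\min\{k,\sqrt{N/\Delta}\,\rho^{-(S-1/2)}\}$. Both tasks therefore remain possible when the information per passage is polynomially small, while segmentation needs it to diverge. If several detectors place the source centers in affinely independent position, $S$ sources have the same rates as two.

## 1 Introduction

Two basic facts about a co-written document are the share contributed by each source and the number of times authorship changed. The usual route to both is to score each text unit with a detector, segment the scores, and read the answers off the segmentation. Li et al. (2026) and Tian et al. (2026) justify this route when every passage carries information of order $\log N$. Here the information of a passage is its length times the squared standardized jump.

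Densely alternating text violates that condition. Tian et al. also propose a decoder, RWCP-R, in which nonadjacent passages share one of a few source centers. It has no recovery theorem, and it reports no boundary in 84% of their real co-writing sessions. This raises the question of what recurrence can deliver once passages are too short to be found. It cannot deliver a segmentation, even when the centers are known.

We show that it does deliver the shares and the count, and we find the minimax error of each. For $S$ sources and about $k=o(N)$ passages of information $\rho$ each, the requirements compare as follows.

| Task | Information per passage |
|---|---|
| Recover every boundary (earlier work) | $\rho\gtrsim\log N$ suffices |
| Label all but $o(N)$ units | $\rho\to\infty$ is necessary |
| Estimate the shares to within $o(1)$ | $\rho\gg k^{-1/(2S-1)}$ is necessary and sufficient |
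| Count the changes to within $o(k)$ | $\rho\gg k^{-1/(2S-1)}$ is necessary and sufficient |

For the shares, $\rho$ is only an average, and individual passages may have any length.

The estimators never choose a boundary. Products of neighboring cell averages estimate powers of the local center without knowledge of the noise law. A stability inequality turns the first $2S-1$ moments into shares, even when some source is too rare for its center to be estimated. When changes are few, a screen based on past scores removes most of the noise. For counting, an exact identity cancels the effect of cells that straddle a boundary.

Moment fitting is classical for mixtures (Wu and Yang, 2020), and estimation without detection appears in multi-target detection (Bendory et al., 2019). Our contribution is the minimax theory for an arbitrary deterministic order of sources and an unknown noise law, including adaptation to $k$ without a logarithmic loss. Appendix A discusses related work, and Appendix B contains all proofs.

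## 2 Recurrent-Source Moment Estimation

We first define the targets and the polynomial statistics that estimate them. We then build one estimator for shares and one for transitions.

### 2.1 Sources, shares, and polar forms

The scores are $Y_i=\theta_i+\varepsilon_i$ for $1\le i\le N$, where $\theta$ is deterministic. A *passage* is a maximal interval on which $\theta$ is constant. The number of changes is $K(\theta)=\#\{i:\theta_i\ne\theta_{i+1}\}$. The values of $\theta$ form the set $A$ of *centers*. There are at most $S$ centers, and their pairwise distances lie in $[\kappa,B\kappa]$.

From now on scores are measured in units of $\kappa$. Thus $\kappa=1$ and $I=N/\sigma^2$. A set is *admissible* if it has at most $S$ points, pairwise at least 1 apart.

**Definition 2.1 (Composition and shares).** The composition of $\theta$ is $\mu_\theta=N^{-1}\sum_i\delta_{\theta_i}$. The share vector $p(\theta)\in[0,1]^S$ lists the masses of $\mu_\theta$ in decreasing order, padded with zeros.

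We also use a loss that requires each share to be attached to the right center. Let $\gamma\in\{1/4,1/2\}$, and let $A,A'$ be admissible. Write $a\sim a'$ if $|a-a'|<\gamma$. Each point has at most one partner, and pairs of points are matched coordinatewise. For measures $\nu$ on $A^q$ and $\nu'$ on $(A')^q$, with $q\in\{1,2\}$, put
$$
d_\gamma(\nu,\nu')=\sum_{x\sim x'}|\nu(x)-\nu'(x')|+\nu(\text{unmatched points})+\nu'(\text{unmatched points}).
$$
Write $d=d_{1/2}$. Sorting does not increase $\ell_1$ distance, so for $q=1$ the loss $d$ dominates the $\ell_1$ distance between share vectors.

Set $D=2S-1$. The *polar form* of a polynomial $f$ of degree at most $D$ is the unique symmetric function $f^\flat(x_1,\dots,x_D)$ that is affine in each argument and satisfies $f^\flat(x,\dots,x)=f(x)$. For $f(x)=x^j$, it is the average of all products of $j$ distinct arguments. A polynomial $G(x,y)$ is polarized in $x$ and $y$ separately. Polarization is linear, preserves total degree, and commutes with translations.

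Divide the units into consecutive *cells* of length $\ell$, dropping an incomplete last cell. Let $X_r$ and $\xi_r$ be the averages of $Y$ and $\theta$ over cell $r$.

**Proposition 2.2 (Distribution-free unbiasedness).** Suppose that $\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]\le\sigma^2$, where $\mathcal F_i$ is generated by $Y_1,\dots,Y_i$. For a set $J$ of cells, let $\mathcal F$ be the past before its first cell. Then
$$
\mathbb E\Big[\prod_{r\in J}X_r\,\Big|\,\mathcal F\Big]=\prod_{r\in J}\xi_r,
\qquad
\mathbb E\Big[\prod_{r\in J}X_r^2\,\Big|\,\mathcal F\Big]\le\prod_{r\in J}\Big(\xi_r^2+\frac{\sigma^2}{\ell}\Big).
$$

### 2.2 Block moments, screening, and transition moments

**Moment fit.** Let $\mathcal M$ be a linear functional on polynomials of total degree at most $D$ in $q$ variables, with $\mathcal M(1)\ge0$. Let $\bar Y$ be the overall mean score. Define $\operatorname{fit}(\mathcal M)$ as a minimizer of
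$$
\max_P\Big|\mathcal M(P)-\int P\,d\nu'\Big|,
$$
where $P$ ranges over monomials of degree at most $D$ in $x_1-\bar Y,\dots,x_q-\bar Y$. The minimum is over nonnegative measures $\nu'$ of mass $\mathcal M(1)$ on $(A')^q$, with $A'\subset[\bar Y-B-1,\bar Y+B+1]$ admissible. This is a compact problem whose dimension depends only on $S$.

**Share estimator.** Group the cells into consecutive *blocks* of $D$ cells, dropping an incomplete last block. Let $X_{b,1},\dots,X_{b,D}$ be the cell means in block $b$. The estimator $\widehat\mu_{\ell,L}$ has a screening depth $L\in\{0,1,\dots\}$ and three steps.

1. *Screen.* If $L=0$, flag every block. If $L\ge1$, put $H=\max\{L,\lceil\log I\rceil\}$, and let $Z_{b,m}$ be a median of the means of the $m$ blocks preceding $b$. Leave block $b$ unflagged if $b>H$ and $|Z_{b,m}-Z_{b,L}|\le1/8$ for all $L\le m\le H$. Flag it otherwise. Let $F_b$ indicate a flag.

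2. *Fit.* Compute
$$
\mathcal M_1(f)=D\ell\sum_bF_b\,f^\flat(X_{b,1},\dots,X_{b,D}),\qquad
\widetilde\mu=\operatorname{fit}(\mathcal M_1)+D\ell\sum_{b:F_b=0}\delta_{Z_{b,L}}.\tag{1}
$$

3. *Round.* With $U_a=(a-\frac14,a+\frac14)$, choose an admissible set $\widehat A$ that maximizes $\widetilde\mu(\bigcup_{a\in\widehat A}U_a)$. Return
$$\widehat\mu_{\ell,L}=N^{-1}\sum_{a\in\widehat A}\widetilde\mu(U_a)\,\delta_a.$$

The flag $F_b$ depends only on earlier blocks, so screening preserves the unbiasedness in Proposition 2.2.

**Transition estimator.** Suppose that all passages have length at least $\Delta\ge D+3$. Use $\ell=\lfloor\Delta/(D+3)\rfloor$, which gives $M=\lfloor N/\ell\rfloor$ cells. For $P(x,y)$ of total degree at most $D$, put $f(x)=P(x,x)$ and define $G$ by
$$
(y-x)G(x,y)=P(x,y)-f(x)-\sum_{j=1}^{D-1}\big\{f^\flat(x^{[j]},y^{[D-j]})-f(x)\big\},\tag{2}
$$
where $x^{[j]}$ denotes $j$ copies of $x$. The right side vanishes when $x=y$, so $G$ is a polynomial of degree at most $D-1$. Set
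$$
\begin{aligned}
\mathcal M_2(P)={}&\sum_{r=0}^{M-D}f^\flat(X_{r+1},\dots,X_{r+D})\\
&+\sum_{r=D+1}^{M-D-1}(X_{r+1}-X_r)\,G^\flat(X_{r-D},\dots,X_{r-1};\,X_{r+2},\dots,X_{r+D+1}).
\end{aligned}\tag{3}
$$
Let $\widehat\nu=\operatorname{fit}(\mathcal M_2)$. The count estimate $\widehat K$ is the off-diagonal mass of $\widehat\nu$, truncated at the upper bound $k$.

## 3 Theoretical Guarantees

The analysis follows the construction. A deterministic inequality converts moment errors into share errors, an exact identity removes boundary effects, and martingale bounds control the remaining noise.

**Assumption 3.1 (Recurrent sources).** The signal takes at most $S\ge2$ values. Any two distinct values are at distance between $1$ and $B$, where $B\ge2S$.

**Assumption 3.2 (Noise).** For some $\sigma\ge1$ and every $i$, we have $\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]\le\sigma^2$.

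The noise may be skewed, heavy-tailed, source-dependent and conditionally heteroskedastic. Reliability weights with a fixed cap ratio affect only constants, so we use one variance bound.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $S$ and $B$. Let $\Theta(k)$ contain the signals satisfying Assumption 3.1 with $K(\theta)\le k$. Let $\Theta(k,\Delta)$ be the subclass in which every passage has length at least $\Delta$. Suprema over these classes also run over all noise laws satisfying Assumption 3.2.

**Lemma 3.3 (Moment stability).** Let $A,A'\subset[-3B,3B]$ be admissible, and let $q\in\{1,2\}$. Let $\nu,\nu'$ be nonnegative measures on $A^q$ and $(A')^q$. If their moments of total degree at most $2S-1$ differ by at most $\eta$, then $d_\gamma(\nu,\nu')\le C\eta$ for $\gamma\in\{1/4,1/2\}$.

No lower bound on any mass is required.

**Lemma 3.4 (Exact transition identity).** Let $\theta\in\Theta(k,\Delta)$ with $\Delta\ge2S+2$. There is a nonnegative measure $\nu_\theta$ on $A^2$ such that $\mathbb E\mathcal M_2(P)=\int P\,d\nu_\theta$ for every $P$ of total degree at most $D$. For $a\ne b$, the mass $\nu_\theta(a,b)$ is the number of changes from $a$ to $b$.

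For the share estimator, define
$$
s(\ell)=\sqrt{N\ell}\,(\sigma^2/\ell)^{D/2}=\sqrt N\,\sigma^{2S-1}\ell^{-(S-1)},\qquad \ell_0=\lceil2^{13}\sigma^2\rceil .
$$

**Lemma 3.5 (Share error bounds).** Let $\theta\in\Theta(k)$, with $k\ge1$ and $I\ge2D$. Then
$$
\mathbb E\,d(\widehat\mu_{\ell,0},\mu_\theta)\le C\,\frac{k\ell+s(\ell)}N\qquad(1\le\ell\le2\sigma^2),\tag{4}
$$
$$
\mathbb E\,d(\widehat\mu_{\ell_0,L},\mu_\theta)\le C\Big(\frac{kL}I+\frac{e^{-L/2}}{\sqrt I}\Big)\qquad(L\ge1).\tag{5}
$$

**Theorem 3.6 (Minimax rate for shares).** For $2\le k\le N$, let
$$
\psi(k)=\min\Big\{1,\ \frac kN+\frac kI\log\Big(1+\big(I/k^2\big)^{1/(2S)}\Big)\Big\}.
$$
Then
$$
\inf_{\widehat\mu}\sup_{\Theta(k)}\mathbb E\,d(\widehat\mu,\mu_\theta)\ \asymp\ \inf_{\widehat p}\sup_{\Theta(k)}\mathbb E\|\widehat p-p(\theta)\|_1\ \asymp\ \psi(k).
$$
The lower bound holds for the largest share $p_1(\theta)$ alone.

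The rate combines three obstructions:

- The term $k/N$ arises because one-unit passages can be mistaken for noise.
- For $k\le\sqrt I$, the second term has order $(k/I)\log(eI/k^2)$. This is the share that can be hidden in short passages at unknown positions.
- For $k\ge\sqrt I$, it has order $k^{1-1/S}I^{-1+1/(2S)}$. Here two different sets of centers can produce the same first $2S-2$ moments.

The last two constructions use independent Gaussian noise of known variance. The theorem implies that consistent estimation of the shares is possible exactly when
$$
k=o(N)\qquad\text{and}\qquad k=o\big(I^{1+1/(2S-2)}\big).
$$
For two sources, the second condition is $k=o(I^{3/2})$.

**Theorem 3.7 (Adaptation to the number of changes).** For each $\delta\in(0,1)$ there is an estimator $\widehat p$, depending only on $(S,B,\sigma,\delta)$, with the following property. For every $2\le k\le N$, every $\theta\in\Theta(k)$ and every noise law satisfying Assumption 3.2,
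$$
\mathbb P\big\{\|\widehat p-p(\theta)\|_1\le C\psi(k)/\delta\big\}\ge1-\delta .
$$

No logarithm is lost because separation of the centers lets one quadratic statistic control the bias of all the moments. That statistic is less noisy than the moment of order $2S-1$.

**Theorem 3.8 (Minimax rate for the count).** Let $\Delta\ge2S+2$ be an integer. Put $n=N/\Delta$ and $\rho=\Delta/\sigma^2$, and suppose that $n\ge2$ and $1\le k\le n$. Then
$$
\sup_{\Theta(k,\Delta)}\mathbb E\,d(\widehat\nu,\nu_\theta)\le C\sqrt n\,(1+1/\rho)^{S-1/2}.\tag{6}
$$
If $\rho\le1$, then
$$
\inf_{\widehat K}\sup_{\Theta(k,\Delta)}\mathbb E|\widehat K-K(\theta)|\ \asymp\ \min\big\{k,\ \sqrt n\,\rho^{-(S-1/2)}\big\}.
$$

Bound (6) covers the whole table of transitions between sources. For $k\asymp n\to\infty$, the count can be estimated to within $o(n)$ exactly when $n\rho^{2S-1}\to\infty$.

**Corollary 3.9 (Several detectors).** Let $Y_i\in\mathbb R^h$, with $\|\varepsilon_i\|^2$ in place of $\varepsilon_i^2$ in Assumption 3.2. Suppose that there are at most $S$ centers, of diameter at most $B$, each at distance at least 1 from the affine hull of the others. Then Theorems 3.6–3.8 hold with $S$ replaced by $2$ in all exponents. The constants depend on $S$, $B$ and $h$.

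With three sources, a second detector that breaks collinearity relaxes $k=o(I^{5/4})$ to $k=o(I^{3/2})$. The last result shows that segmentation is impossible when $k\gtrsim I$, and that the bound $B$ is needed to go further.

**Proposition 3.10 (Two obstructions).** Let $2\le k\le N$.

(a) With known centers $\{0,1\}$ and independent $N(0,\sigma^2)$ noise, every labeling mislabels an expected fraction at least $c\min\{1,k/I\}$ of the units for some $\theta\in\Theta(k)$.

(b) If the upper bound $B$ is removed and $\sigma\ge8$, the minimax error for $p_1(\theta)$ is at least an absolute constant times $\min\{1,k/I\}$, even for $S=2$.

## 4 Discussion and Conclusion

Recurrent sources carry information that a segmentation cannot express. Labels are consistently recoverable only if $k=o(I)$, whereas shares tolerate polynomially more changes. Under a minimum passage length, so does the number of changes. A decoder that returns no boundaries is therefore not evidence that the scores are uninformative about these quantities.

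The results have several limits. The number of sources is fixed, the gap and noise level are known up to constant factors, and the constants are not optimized. The count rate is proved to be sharp only for $\rho\le1$. Our noise class neither contains nor is contained in the Huber-centered mixing class of Tian et al., and it excludes serially correlated errors. We report no experiments. The gains require a large total information $I$, so they concern long documents or collections with common source centers.

## References

- Abraham, K., Gassiat, É., and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory* 69.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
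- Behr, M., Holmes, C., and Munk, A. (2018). Multiscale blind source separation. *Ann. Statist.* 46.
- Bemporad, A., Breschi, V., Piga, D., and Boyd, S. (2018). Fitting jump models. *Automatica* 96.
- Bendory, T., Boumal, N., Leeb, W., Levin, E., and Singer, A. (2019). Multi-target detection with application to cryo-electron microscopy. *Inverse Problems* 35.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.
- Collier, O., Comminges, L., and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.
- Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
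- Hore, R. and Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.
- Lei, E., Hsu, H., and Chen, C.-F. (2025). PaLD: Detection of text partially written by large language models. *ICLR*.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Li, M., Zhu, J., Li, J., and Shi, C. (2026). Segmenting human–LLM co-authored text via change point detection. arXiv:2605.03723.
- Liang, W., et al. (2024). Monitoring AI-modified content at scale. *ICML*.
- Ramshaw, L. (1989). Blossoms are polar forms. *Comput. Aided Geom. Design* 6.
- Tian, W., Li, Z., Li, Y., Zhang, R., Peng, Y., and Zhuang, F. (2026). Beyond sub-Gaussian detector scores: Robust weighted profile-loss change point detection for human-LLM text segmentation. arXiv:2609.36888.
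- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.
- Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Statist.* 14.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## A Related Work

**Mixed authorship and change points.** Li et al. (2026) cast co-authorship as change point detection. The shared-center formulation and the failure under dense alternation that motivate this paper come from Tian et al. (2026). Shared centers also appear in jump models (Bemporad et al., 2018) and finite-alphabet segmentation (Behr et al., 2018). Liang et al. (2024) and Lei et al. (2025) estimate LLM proportions using labeled reference text, whereas our centers are learned from the sequence itself.

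Optimal segmentation theory gives guarantees for changes that are individually detectable (Wang et al., 2020; Verzelen et al., 2023; Davis and Walther, 2026). Hore and Ramdas (2026) give distribution-free lower confidence bounds for the count. To our knowledge, the rates in Theorems 3.6–3.8 are new.

**Moments and latent variables.** That $2S-1$ moments determine an $S$-atomic law is classical. Heinrich and Kahn (2018) and Wu and Yang (2020) derive optimal rates for independent samples from a mixture with a known kernel. Our moment fit and the interpolation argument in Lemma 3.3 follow the approach of Wu and Yang.

Products of replicates are standard for grouped mixtures (Vandermeulen and Scott, 2019), where the groups are given. In our problem the groups are unknown, and this produces the exponent $1/(2S)$. The sufficiency of third moments for independent centers is familiar from Anandkumar et al. (2014).

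Abraham et al. (2023) study minimax learning under a two-state Markov law, which we do not assume. Bendory et al. (2019) and Balanov et al. (2026) use moments when the latent variables cannot be recovered. Polar forms are described by Ramshaw (1989).

**Functionals and adaptation.** The balance in (4) resembles that for integral functionals of low smoothness (Birgé and Massart, 1995). The elbow at $k=\sqrt I$ parallels sparse functional estimation (Collier et al., 2017; Carpentier and Verzelen, 2019). We use moment-matching priors as in Lepski et al. (1999), the standard median-of-means bound, and the comparison rule of Lepski (1990).

## B Theoretical Proofs

### B.1 Technical Preliminaries and Moment Geometry

All estimators commute with translations. In the upper bounds we may therefore assume $\theta_1=0$, so that $|\theta_i|\le B$. Let $\|\mathcal M\|$ be the maximum of $|\mathcal M(P)|$ over uncentered monomials of degree at most $D$. We identify a measure with its integration functional.

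Let $\mathcal E=\{|N^{-1}\sum_i\varepsilon_i|\le1\}$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le1/I$.

**Proof of Proposition 2.2.** Martingale differences are conditionally orthogonal. Given the past before cell $r$, the variable $X_r$ thus has mean $\xi_r$ and second moment at most $\xi_r^2+\sigma^2/\ell$. Condition successively, starting with the last cell of $J$. ∎

**Proof of Lemma 3.3.** Let $\lambda_a$ and $\lambda'_{a'}$ be the Lagrange basis polynomials of $A$ and $A'$. They have degree at most $S-1$ and coefficients bounded by $C$. Also $\sum_a\lambda_a=1$. Let $\mu,\mu'$ be corresponding one-dimensional marginals of $\nu,\nu'$.

For $a\not\sim a'$, consider
$$
R(x)=\lambda_a(x)\,\lambda'_{a'}(x)\,\frac{x-a}{a'-a}.
$$
This polynomial has degree at most $2S-1$, and its coefficients are bounded because $|a'-a|\ge\gamma$. It vanishes on $A$ and on $A'\setminus\{a'\}$, and $R(a')=\lambda_a(a')$. Hence
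$$
\mu'(a')\,|\lambda_a(a')|=\Big|\int R\,d(\mu'-\mu)\Big|\le C\eta .
$$
Now use $\sum_a\lambda_a(a')=1$. If $a'$ is unmatched, we get $\mu'(a')\le C\eta$. If $a\sim a'$, we get $\mu'(a')|\lambda_a(a')-1|\le C\eta$. So for all $a$ and $a'$,
$$
\mu'(a')\,\big|\lambda_a(a')-\mathbf 1\{a\sim a'\}\big|\le C\eta.\tag{7}
$$

Take $q=2$. The polynomial $\lambda_a(x)\lambda_b(y)$ has degree at most $2S-2$, so
$$
\nu(a,b)=\int\lambda_a(x)\lambda_b(y)\,d\nu=\int\lambda_a(x)\lambda_b(y)\,d\nu'+O(\eta).
$$
Both factors are bounded on $A'$, and $\nu'\ge0$. By (7), applied to each marginal, the factors can be replaced in turn by $\mathbf 1\{a\sim x\}$ and $\mathbf 1\{b\sim y\}$ at cost $O(\eta)$. This bounds the matched differences and the unmatched mass of $\nu$. An unmatched pair in $(A')^2$ has an unmatched coordinate, so the unmatched mass of $\nu'$ is also $O(\eta)$. For $q=1$, use a single factor. ∎

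**Consequence for the fit.** Let $\nu\ge0$ be supported on $A^q$ and have mass $\mathcal M(1)$. On $\mathcal E$, every center is within $B+1$ of $\bar Y$, so $\nu$ is feasible for the fit. Since $|\bar Y|\le B+1$, the moment norms centered at $\bar Y$ and at $0$ are equivalent. The fitted support lies in $[-3B,3B]^q$. Minimality gives $\|\operatorname{fit}(\mathcal M)-\nu\|\le C\|\mathcal M-\nu\|$, and Lemma 3.3 then gives
$$
d_\gamma(\operatorname{fit}(\mathcal M),\nu)\le C\|\mathcal M-\nu\|\qquad\text{on }\mathcal E.\tag{8}
$$

**Proof of Lemma 3.4.** Expression (3) is affine in each $X_r$. By Proposition 2.2, its expectation is its value at $\xi$.

Let $a_1,\dots,a_{K+1}$ be the successive passage values. Each passage contains at least $D+2$ complete cells. A cell that straddles change $j$ has mean $\alpha a_j+(1-\alpha)a_{j+1}$ for some $\alpha\in(0,1)$. Replace each such mean, independently, by $a_j$ with probability $\alpha$ and by $a_{j+1}$ otherwise. Because (3) is affine in each coordinate, its average over these replacements is its value at $\xi$. It is therefore enough to treat a sequence made of constant runs with values $a_j$ and lengths $n_j\ge D+2$.

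For such a sequence, the first sum in (3) equals
$$
\sum_{j=1}^{K+1}(n_j-D+1)f(a_j)+\sum_{j=1}^K\sum_{i=1}^{D-1}f^\flat\big(a_j^{[i]},a_{j+1}^{[D-i]}\big).
$$
In the second sum, only the last index of each of the first $K$ runs contributes. Both groups of arguments of $G^\flat$ are constant there. This sum therefore equals $\sum_{j\le K}(a_{j+1}-a_j)G(a_j,a_{j+1})$. By (2), the total is
$$
\sum_{j=1}^KP(a_j,a_{j+1})+\sum_{j=1}^K(n_j-1)P(a_j,a_j)+(n_{K+1}-D+1)P(a_{K+1},a_{K+1}).
$$
The diagonal coefficients are nonnegative. Averaging over the replacements defines $\nu_\theta$. ∎

### B.2 Stochastic Control and Upper Bounds

**Proof of Lemma 3.5.** We bound the moment error, transfer it through rounding, and then analyze the screen.

*Moment error.* Let $\mu^F$ be the sum of $\delta_{\theta_i}$ over the units of flagged blocks. Its mass is $\mathcal M_1(1)$. Let $\mathcal M_1^\circ$ be $\mathcal M_1$ with $X$ replaced by $\xi$ and the flags unchanged. Put $\eta_\ell=\|\mathcal M_1-\mathcal M_1^\circ\|$.

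The flags are predictable. By Proposition 2.2, $\mathcal M_1(f)-\mathcal M_1^\circ(f)$ is a sum of martingale differences for each monomial $f$, and
$$
\mathbb E\eta_\ell^2\le C\ell^2\,(1+\sigma^2/\ell)^D\;\mathbb E\sum_bF_b.\tag{9}
$$

Let $\bar\theta_b$ be the mean of $\theta$ on block $b$, and let $a$ be the center nearest to it. For $i$ in the block, $|\theta_i-a|\le2|\theta_i-\bar\theta_b|$. Moreover, $|\theta_i-a|$ is either $0$ or at least $1$. Hence $|\theta_i-a|\le4(\theta_i-\bar\theta_b)^2$. For a monomial $f$, both $f$ and $f^\flat$ are Lipschitz on the relevant range. Comparing each with $f(a)$ gives
$$
\|\mathcal M_1^\circ-\mu^F\|\le C\Omega_\ell,\qquad
\Omega_\ell:=\sum_b\sum_{i\in b}(\theta_i-\bar\theta_b)^2\le Ck\ell.\tag{10}
$$
The last bound holds because at most $k$ blocks are nonconstant.

*Rounding.* Call block $b$ *misassigned* if it is unflagged and $|\theta_i-Z_{b,L}|\ge1/4$ for some $i$ in it. Let $T$ be the number of misassigned blocks, and put
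$$
e=\sum_{a\in A}\big|\widetilde\mu(U_a)-N\mu_\theta(a)\big|+\widetilde\mu\Big(\mathbb R\setminus\bigcup_{a\in A}U_a\Big).
$$
Treating flagged, unflagged and dropped units separately gives
$$
e\le d_{1/4}(\operatorname{fit}(\mathcal M_1),\mu^F)+2D\ell T+D\ell .
$$
By maximality of $\widehat A$, the $\widetilde\mu$-mass outside its intervals is also at most $e$. Two intervals $U_a$ and $U_{a'}$ meet exactly when $|a-a'|<1/2$. Thus, for $a\in A$ and $a'\in\widehat A$, they meet exactly when $a$ and $a'$ are matched in the loss $d$. It follows that $N\widehat\mu_{\ell,L}$ is within $2e$, in that loss, of $\sum_{a\in A}\widetilde\mu(U_a)\delta_a$, and within $3e$ of $N\mu_\theta$. With (8) and (10),
$$
N\,d(\widehat\mu_{\ell,L},\mu_\theta)\le C\,(\Omega_\ell+\eta_\ell+\ell T+\ell)\qquad\text{on }\mathcal E.\tag{11}
$$
The loss never exceeds 2, so $\mathcal E^c$ adds at most $2/I$ to the risk. This is absorbed by the right sides of (4) and (5).

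If $L=0$ and $\ell\le2\sigma^2$, then $T=0$, and (9) gives $\mathbb E\eta_\ell\le Cs(\ell)$. This proves (4).

*Screening.* Now let $\ell=\ell_0$ and $L\ge1$. There are at most $I$ blocks. Given its past, a block mean has error above $1/16$ with probability at most $1/32$. Suppose that $m$ consecutive blocks lie in one passage. Their median can have error above $1/16$ only if at least half of their means do. This has probability at most
$$
2^m\,32^{-m/2}\le e^{-m}.\tag{12}
$$

If block $b$ lies within a passage, let $g_b$ be the number of complete blocks that precede it in that passage. Otherwise put $g_b=-1$. Each value of $g_b$ occurs at most $k+1$ times.

If $g_b\ge L$ and $b$ is misassigned, then $Z_{b,m}$ has error at least $1/8$ for $m=\min\{g_b,H\}$. By (12),
$$
\mathbb ET\le(k+1)(L+1)+(k+1)\sum_{m\ge L}e^{-m}+Ie^{-H}\le CkL .
$$
If $g_b\ge H$, a flag requires one of the medians to have error above $1/16$. Hence
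$$
\mathbb E\sum_bF_b\le(k+1)(H+1)+2Ie^{-L}.
$$
Write $x=Ie^{-L}$. Then $H\le L+1+\log_+x\le L+1+\sqrt x$, so $\sqrt{kH}\le C(kL+\sqrt x)$. By (9), $\mathbb E\eta_{\ell_0}\le C\sigma^2(kL+\sqrt x)$. Substitution in (11) proves (5). ∎

**Upper bound in Theorem 3.6.** We always have $\psi(k)\ge c\min\{1,1/I\}$, so the case $I<2D$ is trivial. Put
$$
\ell_*=\sigma^2(I/k^2)^{1/(2S)},
$$
which solves $k\ell=s(\ell)$. For $k\ge\sqrt I$, we have $\ell_*\le\sigma^2$ and
$$
\psi(k)\asymp\min\{1,\ k(1+\ell_*)/N\}.\tag{13}
$$
Apply (4) with $\ell=\lceil\ell_*\rceil$. For $k<\sqrt I$, apply (5) with $L=\lceil\log(eI/k^2)\rceil$. ∎

**Proof of Theorem 3.7.** If $I<\max\{2D,4/\delta\}$, then $\psi(k)\ge c\delta$ and any estimate will do. Otherwise $\mathbb P(\mathcal E^c)\le\delta/4$. Put $t=C_1/\delta$, where $C_1$ is a sufficiently large constant.

*Stage 1: selecting the cell length.* Let $\ell$ range over the powers of two in $[1,2\sigma^2]$. Use blocks of length $D\ell$, and for the following statistic only, append the leftover units to the last block. With block lengths $m_b$, define
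$$
V_\ell(y)=\sum_b\frac{m_b}{m_b-1}\sum_{i\in b}(y_i-\bar y_b)^2
=\sum_{i=1}^Ny_i^2-\sum_b\frac1{m_b-1}\sum_{\substack{i,j\in b\\ i\ne j}}y_iy_j .
$$
Then $\Omega_\ell\le V_\ell(\theta)\le Ck\ell$. Let $\widehat\ell$ be the largest grid value $\ell$ such that
$$
|V_\ell(Y)-V_{\ell'}(Y)|\le t\,s(\ell')\quad\text{for all grid values }\ell'\le\ell.\tag{14}
$$
Let $\widehat p^{(0)}$ be the share vector of $\widehat\mu_{\widehat\ell,0}$.

The term $\sum_iY_i^2$ cancels in (14). Up to sign, the remaining noise at length $\ell$ is
$$
W_\ell=\sum_b\frac2{m_b-1}\Big\{\sum_{i\in b}\varepsilon_i\sum_{j\in b\setminus\{i\}}\theta_j+\sum_{\substack{i,j\in b\\ i<j}}\varepsilon_i\varepsilon_j\Big\}.
$$
Its linear and quadratic parts are both martingales. Each block contributes second moment at most $C(m_b\sigma^2+\sigma^4)\le C\sigma^4$. Therefore
$$
\sum_\ell\frac{\mathbb EW_\ell^2}{s(\ell)^2}\le C\sum_\ell\frac{N\sigma^4/\ell}{s(\ell)^2}=C\sum_\ell\Big(\frac\ell{\sigma^2}\Big)^{2S-3}\le C .
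$$

Let $\ell^\circ$ be the largest grid value with $k\ell\le s(\ell)$, or $1$ if there is none. Since $s$ decreases geometrically along the grid, $\sum_{\ell\ge\ell^\circ}\mathbb E\eta_\ell\le Cs(\ell^\circ)$. Thus, with probability at least $1-\delta/2$, the event $\mathcal E$ holds and
$$
|W_\ell|\le t\,s(\ell)/4\ \text{ for all }\ell,\qquad \max_{\ell\ge\ell^\circ}\eta_\ell\le t\,s(\ell^\circ).
$$

On this event, $\ell^\circ$ satisfies (14). This is immediate if $\ell^\circ=1$. Otherwise, for $\ell'\le\ell^\circ$, the signal difference is at most $Ck\ell^\circ\le Cs(\ell')$ and the noise is at most $t\,s(\ell')/2$.

It follows that $\widehat\ell\ge\ell^\circ$. Applying (14) with $\ell=\widehat\ell$ and $\ell'=\ell^\circ$ gives
$$
\Omega_{\widehat\ell}\le Ck\ell^\circ+2t\,s(\ell^\circ).
$$
Also $\widehat\ell\le2\sigma^2\le Cs(\ell^\circ)$. By (11), the error of $\widehat p^{(0)}$ is at most $Ct\{k\ell^\circ+s(\ell^\circ)\}/N$. Since $\ell^\circ\asymp\max\{1,\min(\ell_*,\sigma^2)\}$, there is a constant $C_2\ge1$ such that
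$$
\|\widehat p^{(0)}-p\|_1\le
\begin{cases}C_2t\,\psi(k),&k\ge\sqrt I,\\ C_2t/\sqrt I,&k<\sqrt I.\end{cases}\tag{15}
$$

*Stage 2: selecting the screening depth.* For $1\le L\le\lceil2\log I\rceil$, let $\widehat p^{(L)}$ be the share vector of $\widehat\mu_{\ell_0,L}$. Put $u_L=I^{-1/2}e^{-L/4}$. Return $\widehat p=\widehat p^{(\widehat L)}$, where $\widehat L$ is the largest $L\in\{0,\dots,\lceil2\log I\rceil\}$ with
$$
\|\widehat p^{(L)}-\widehat p^{(L')}\|_1\le2C_2t\,u_{L'}\quad\text{for all }0\le L'\le L .
$$

If $k\ge\sqrt I$, then $u_0\le C\psi(k)$. The comparison with $L'=0$ and (15) finish the proof in this case.

If $k<\sqrt I$, let $L^\circ$ be the largest integer $L\ge0$ with $kL/I\le u_L$. Then $L^\circ\le2\log(I/k^2)$. By (5),
$$
\sum_{L=1}^{L^\circ}\frac{\mathbb E\|\widehat p^{(L)}-p\|_1}{u_L}\le C\sum_{L=1}^{L^\circ}\big(e^{-(L^\circ-L)/4}+e^{-L/4}\big)\le C .
$$
Combine Markov's inequality with (15). With probability at least $1-\delta$, we have $\|\widehat p^{(L)}-p\|_1\le C_2t\,u_L$ for all $0\le L\le L^\circ$. Then $\widehat L\ge L^\circ$, and maximality of $L^\circ$ gives
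$$
\|\widehat p-p\|_1\le3C_2t\,u_{L^\circ}\le Ct\,\frac{k(L^\circ+1)}I\le Ct\,\psi(k).\qquad∎
$$

**Upper bounds in Theorem 3.8.** Fix a monomial $P$. Each summand of (3) has degree at most $D$ and bounded coefficients. It involves at most $2D+2$ consecutive cell means and is affine in each. Split each sum according to $r$ modulo $2D+2$. By Proposition 2.2, the centered summands in each class are martingale differences. Lemma 3.4 then gives
$$
\mathbb E\|\mathcal M_2-\nu_\theta\|\le C\sqrt M\,(1+\sigma^2/\ell)^{D/2}\le C\sqrt n\,(1+1/\rho)^{D/2}.
$$
Both $\nu_\theta$ and $\widehat\nu$ have mass $\mathcal M_2(1)=M-D+1$. Apply (8) on $\mathcal E$. The complement contributes at most $2M/I\le C/\rho$, which proves (6).

The matching of centers is one-to-one, so it pairs off-diagonal points with off-diagonal points. Hence $|\widehat K-K|\le\min\{k,d(\widehat\nu,\nu_\theta)\}$. ∎

### B.3 Lower Bounds and Extensions

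**Testing reductions.** We use two standard facts about the minimax absolute error for a functional $T(\theta)$.

**(T1)** If two signals in the class satisfy $\|\theta-\theta'\|_2^2\le C\sigma^2$, the risk is at least $c|T(\theta)-T(\theta')|$. Indeed, their laws under Gaussian noise have overlap bounded below.

**(T2)** Consider two priors on signals and noise laws whose data distributions are within $1/4$ in total variation. Suppose that $|t_0-t_1|\ge g$. Suppose also that, under prior $j$, with probability at least $7/8$ the signal lies in the class and $|T-t_j|\le g/4$. Then the risk is at least $g/16$.

To verify (T2), note that
$$\mathbb P_0(|\widehat T-t_0|\ge g/2)+\mathbb P_1(|\widehat T-t_1|\ge g/2)\ge3/4.$$
So under one of the priors, with probability at least $1/4$, the signal lies in the class and the error is at least $g/4$.

**Lemma B.1 (Moment matching with a dominant source).** For $0<\zeta\le c$, there are probability measures $G_0$ on $\{0,1,3,\dots,2S-3\}$ and $G_1$ on $\{\zeta,2,4,\dots,2S-2\}$ with the following properties. The masses $\pi_0=1-G_0(0)$ and $\pi_1=1-G_1(\zeta)$ satisfy
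$$
\pi_1+\zeta/2\le\pi_0\le C\zeta .
$$
For $0<\rho\le2$, the mixtures $Q_j=\int N(\sqrt\rho\,x,1)\,G_j(dx)$ satisfy $\chi^2(Q_1\|Q_0)\le C\zeta^2\rho^D$.

*Proof.* Let $\Pi(x)=\prod_{j=1}^{2S-2}(1-x/j)$ and $w(x)=x(x-\zeta)\Pi(x)$. The sum $\sum f(x)/w'(x)$ over the $2S$ roots of $w$ equals $(2S-2)!$ times the divided difference of $f$ of order $D$. In particular, it vanishes for constant $f$.

The signs of $w'$ alternate along the roots, and the two sign classes are the stated supports. The weights $c_x=\zeta/|w'(x)|$ therefore have the same total $Z$ on each support. Dividing by $Z$ defines $G_0$ and $G_1$. We have
$$
c_0=1,\qquad c_\zeta=1/\Pi(\zeta)\ge1+\zeta,\qquad c_j\le C\zeta\quad(1\le j\le2S-2).
$$
Thus $1\le Z\le1+C\zeta\le2$, which gives the bounds on $\pi_0$ and $\pi_1$.

Let $\varphi$ be the standard normal density. As a map into $L^2(\varphi)$, the likelihood ratio $x\mapsto\exp(\sqrt\rho\,xz-\rho x^2/2)$ has a $D$th derivative of norm at most $C\rho^{D/2}$ on $[0,2S]$. A divided difference of order $D$ is an average of $D$th derivatives divided by $D!$. So the densities $q_j$ of $Q_j$ satisfy
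$$
\|(q_1-q_0)/\varphi\|_{L^2(\varphi)}\le C\zeta\rho^{D/2}.
$$
Finally, $q_0\ge G_0(0)\varphi\ge\varphi/2$, which gives the $\chi^2$ bound. ∎

Moving the dominant center from $0$ to $\zeta$ matches one more moment than would be possible if that center were known.

**Lemma B.2 (Block prior).** Let $m$ be an integer with $1\le m\le\sigma^2$. Suppose that $M=\lfloor N/m\rfloor\ge k$, and put
$$
g=\min\big\{k,\ \sqrt M\,(\sigma^2/m)^{D/2}\big\}.
$$
There is a constant $C_3$ such that the following holds whenever $g\ge C_3$. Under independent $N(0,\sigma^2)$ noise, the minimax risk over $\Theta(k,m)$ is at least $cg$ for $K$, and at least $cg/M$ for $p_1$.

*Proof.* Split the units into $M$ blocks of length $m$, appending the remainder to the last block. Put $\zeta=c_*g/M$ for a small constant $c_*$. Under prior $j$, give the blocks independent values drawn from $G_j$. Every resulting signal satisfies Assumption 3.1 and has passages of length at least $m$.

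The block means are sufficient. By Lemma B.1 and tensorization, the $\chi^2$ divergence between the data distributions is at most
$$
\exp\{CM\zeta^2(m/\sigma^2)^D\}-1\le e^{Cc_*^2}-1.
$$
For small $c_*$, their total variation distance is at most $1/4$.

The count is a sum of $1$-dependent indicators, so
$$
\mathbb E_jK=(M-1)\{2\pi_j+O(\zeta^2)\},\qquad \operatorname{Var}_jK\le3\,\mathbb E_jK\le CM\zeta .
$$
The two means differ by at least $M\zeta/4$. Markov's inequality gives $\mathbb P_j(K>k)\le Cc_*\le1/16$.

The share of the dominant center has mean $1-\pi_j$ and variance at most $C\zeta/M$. These two means differ by at least $\zeta/2$, and this share equals $p_1$ whenever it exceeds $1/2$.

Choose $C_3$ so that $M\zeta\ge c_*C_3$ is large. Chebyshev's inequality then verifies (T2) for both functionals. ∎

**Lower bound in Theorem 3.8.** Apply Lemma B.2 with $m=\Delta$. Then $g\asymp\min\{k,\sqrt n\,\rho^{-D/2}\}$. If $g<C_3$, use (T1) instead, comparing the zero signal with the signal that equals 1 on the first $\Delta$ units and 0 afterward. ∎

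**Lower bound in Theorem 3.6.** It suffices to treat $p_1$. If $I\le2C_3^2$, apply (T1) to the zero signal and the indicator of the first $\lfloor N/2\rfloor$ units. This gives a constant lower bound. Assume from now on that $I>2C_3^2$.

*The term $k/N$.* Let the $Y_i$ be independent Bernoulli variables with mean $\pi=k/(32N)$. These data have two explanations. In the first, $\theta\equiv\pi$ and the noise has variance at most 1, so $p_1=1$. In the second, $\theta=Y$ is drawn from a prior and the noise is zero.

In the second explanation, $K\le2\sum_iY_i$, which exceeds $k$ with probability at most $1/16$. For $k\ge2^{13}$, Chebyshev's inequality gives $|p_1-(1-\pi)|\le\pi/4$ with probability at least $15/16$. By (T2), the risk is at least $ck/N$. For smaller $k$, apply (T1) to the zero signal and the indicator of the first unit.

*The case $k\ge\sqrt I$.* By (13) and the preceding bound, we may assume $\ell_*\ge1$. Apply Lemma B.2 with $m=\lfloor\min\{\ell_*,N/k\}\rfloor$. Since $m\le\ell_*$, we have $km\le s(m)$, so $g\ge k/\sqrt2\ge C_3$. The risk is at least
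$$
c\,\frac{km}N\ge c'\min\Big\{1,\frac{k\ell_*}N\Big\}.
$$

*The case $k<\sqrt I$.* Put $x=I/k^2$ and $\rho_0=\frac1{10}\log(ex)$. If $\sigma^2\rho_0<1$, the bound $ck/N$ already suffices. Otherwise let
$$
m=\lfloor\sigma^2\rho_0\rfloor,\qquad J=\lfloor k/2\rfloor,\qquad M=\lfloor N/(Jm)\rfloor .
$$
Then $M\ge kx/\rho_0\ge2$. Take $J$ disjoint stretches, each made of $M$ blocks of length $m$. In each stretch, independently set one uniformly chosen block to 1. Set all other units to 0. The signal has at most $k$ changes, and $p_1=1-Jm/N$.

Under Gaussian noise, the divergence from the zero signal satisfies
$$
1+\chi^2=\Big(1+\frac{e^{m/\sigma^2}-1}{M}\Big)^J\le\exp\Big(\frac{\rho_0e^{\rho_0}}{2x}\Big)\le e^{1/10}.
$$
By (T2), the risk is at least $cJm/N\ge c'(k/I)\log(ex)$.

Together these bounds give $c\psi(k)$ in every case. ∎

**Proof of Corollary 3.9.** For the lower bounds, embed the two-source scalar model in the first coordinate.

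For the upper bounds, take $D=3$. Call a set admissible if it has at most $S$ points, each at distance at least 1 from the affine hull of the others. Replace intervals of score values by Euclidean balls. The scalar structure was used in four places.

1. In Lemma 3.3, let $\lambda_a$ be the barycentric coordinate of the orthogonal projection onto the affine hull of $A$, and define $\lambda'_{a'}$ likewise. These functions are affine, sum to one, and have gradients of norm at most 1. Replace $(x-a)/(a'-a)$ by $\langle x-a,a'-a\rangle/\|a'-a\|^2$. Then $R$ has degree at most 3.

2. Polar forms now have vector arguments and are affine in each, so Proposition 2.2 applies to their monomials. Write the right side of (2) as $\widetilde P(x,y)=\langle y-x,G(x,y)\rangle$, where
$$G(x,y)=\int_0^1\nabla_y\widetilde P(x,x+u(y-x))\,du.$$
Use the same inner product in (3).

3. In the screen, use coordinatewise medians. Enlarging $\ell_0$ by a factor depending on $h$ restores the bound $e^{-m}$ in (12).

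4. In $\Omega_\ell$ and $V_\ell$, use squared norms and inner products.

The remaining steps are unchanged, with $s(\ell)=\sqrt N\sigma^3/\ell$. ∎

**Proof of Proposition 3.10.** (a) Let $m=\min\{\lceil\sigma^2\rceil,\lfloor N/k\rfloor\}$. Give the first $k$ blocks of length $m$ independent fair values in $\{0,1\}$, and set the other units to 0. Any rule mislabels each of these $km$ units with probability at least $\Phi(-\sqrt m/(2\sigma))\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Finally, $km/N\ge\min\{k/I,1/2\}$.

(b) Let $m=\lfloor\min\{N/2,k\sigma^2/32\}\rfloor$. For $i\le m$, independently let $Y_i$ equal $\sigma^2$ with probability $\sigma^{-2}$ and 0 otherwise. Put $Y_i=0$ for $i>m$.

In one explanation, $\theta$ is the indicator of the first $m$ units and the noise has variance at most $\sigma^2$. Then $p_1=1-m/N$. In the other, $\theta=Y$, with centers $0$ and $\sigma^2$, and the noise is zero. By Markov's inequality, with probability at least $7/8$ there are at most $\min\{k/2,m/4\}$ nonzero entries. In that case $K\le k$ and $p_1\ge1-m/(4N)$. Apply (T2) with $g=m/N$. ∎
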